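# Stability of distributed algorithms for convex feasibility problems that may have no solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when distributed subgradient and projection algorithms for convex feasibility problems (CFPs) stay bounded if no solution is assumed to exist. For arbitrary convex constraints, a bound valid on all networks exists if and only if the projection onto some compact convex set increases no agent's constraint violation. Such a set exists as soon as one exists for every group of constraints with a common recession direction. This principle yields a sharp condition that each agent can check alone: its violation function must attain its minimum on parallel affine subspaces, locally uniformly. If all agents meet the condition, the states are bounded under arbitrary directed switching, gains, packet losses and unbounded delays. If an agent fails it, the states can be unbounded on an undirected star with almost constant weights, whose other agents hold only linear equations. For fixed graphs the exact condition is strictly weaker. All convex polynomial inequalities meet both conditions.

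**Keywords:** Multi-agent systems; Convex inequalities; Infeasibility; Invariant sets; Subgradient; Projection.

## I. Introduction

Many coordination tasks for multi-agent systems (MASs) ask the agents to agree on a point that satisfies all of their private constraints. Projection-based consensus algorithms for this task were developed in discrete time in [2] and in continuous time in [3]. Lu, Jing and Wang [1] added subgradient terms, so that convex inequalities can be handled without projecting onto their solution sets. More general local maps and weaker connectivity conditions were later treated in [4], [5].

These convergence results assume that the constraints have a common solution, and their Lyapunov functions measure the distance to it. No agent can check this assumption, and a small error in the data can destroy it. Without it, convergence on switching graphs can fail [6]. The basic question is then whether the states remain bounded. Even for linear equations, the convergence theorem for jointly connected graphs in [7, Theorem 4] takes boundedness as a hypothesis.

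For a single processor and linear constraints, boundedness is classical. It is the perceptron cycling theorem [8], [9] for subgradient steps, and the theorem of Aharoni, Duchet and Wajnryb [10] and Meshulam [11] for projections onto affine subspaces. Bauschke and Tung extended the latter to polyhedra and to Hilbert spaces [12], [13], and noted that it fails for a line and the epigraph of the exponential function. Perturbed and string-averaged variants are studied in [14]. A separate literature treats the attainment of infima, for convex sets without asymptotes [15], [17] and for convex polynomials [16]. Our induction along recession directions follows that literature.

A network with nonlinear constraints poses a further difficulty. Agents average their states, so we need a bounded invariant set that is *convex*. For affine maps one can take the convex hull of an invariant set. For nonlinear maps this fails, and Example 2 gives constraints for which every centralized proximal iteration is bounded while a three-agent network diverges. The contributions are as follows.

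(1) For arbitrary convex constraints, we give a necessary and sufficient condition for a bound valid on all networks (Theorem 4). It rests on a local-to-global principle for convex invariant sets (Theorem 1), which is the main technical result.

(2) We identify the largest class of constraints that contains the linear equations and is stable on all time-varying graphs (Theorem 5). We do the same for fixed graphs (Theorem 3), and show that the two classes differ.

(3) For the first class, we prove stability under the four imperfections that [1] leaves for future work. Delays and packet losses are allowed on arbitrary digraphs, bandwidth limits on balanced ones, and quantization on undirected ones (Theorems 5 and 6). In discrete time, the step sizes need not decrease (Theorem 7). The class contains all convex polynomial inequalities (Theorem 8).

Section II formulates the problem. Section III constructs the invariant sets. Sections IV and V treat the continuous- and discrete-time distributed algorithms. Section VI deals with polynomial inequalities, Section VII gives examples, and Section VIII concludes.

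**Notation:** $\|\cdot\|$ is the Euclidean norm, $B_r$ is the closed ball of radius $r$ about the origin, and $g^+=\max(g,0)$. For a nonempty closed convex set $\Omega$, $P_\Omega$ is the projection onto $\Omega$ and $d_\Omega$ is the distance to it. A *flat* is a nonempty affine subspace.

## II. Preliminaries and problem formulation

### A. Graph theory

The weight that agent $i$ gives to agent $j$ is a locally integrable function $a_{ij}(t)\ge0$, and $L(t)$ is the Laplacian. The graph is *balanced* if $\sum_ja_{ij}=\sum_ja_{ji}$ for all $i$. A fixed strongly connected graph has a vector $\mu>0$ with $\mu^TL=0$, and then

$$\sum_{i,j}\mu_ia_{ij}\langle x_i,x_i-x_j\rangle=\tfrac12\sum_{i,j}\mu_ia_{ij}\|x_i-x_j\|^2=:\mathcal Q(x).\tag{1}$$

### B. Convex analysis

Throughout, $f$ and $f_i$ denote finite nonnegative convex functions on a Euclidean space. We use the following standard facts [18]–[20].

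- The map $\operatorname{prox}_{\lambda f}(x)=\arg\min_y\{\lambda f(y)+\frac12\|y-x\|^2\}$ is nonexpansive. Its value $y$ is characterized by $x-y\in\lambda\partial f(y)$.
- Every solution of $\dot x\in-\partial f(x)$ satisfies $f(x(t))\downarrow\inf f$.
- The closed convex cone $\operatorname{rec}f=\{u:f(x+u)\le f(x)\text{ for all }x\}$ is the recession cone of every nonempty sublevel set of $f$. A nonempty closed convex set is bounded if and only if its recession cone is $\{0\}$.

For a unit vector $u\in\operatorname{rec}f$, define the convex function

$$f^u(y)=\lim_{t\to\infty}f(y+tu)=\inf_tf(y+tu),\qquad y\in u^\perp .$$

Since $f\ge f^u\circ P_{u^\perp}$,

$$f(y+tu)=f^u(y)\quad\Longrightarrow\quad\partial f^u(y)\subset\partial f(y+su)\ \text{ for all }s\ge t.\tag{2}$$

**Definition 1.** The function $f$ is *attaining* if it attains its infimum over every flat. It is *uniformly attaining* if, for every linear subspace $Y$ and every $r>0$, there is $R$ such that for each $a\in B_r$ the infimum of $f$ over $a+Y$ is attained in $B_R$.

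For example, $d_X^2$ is attaining exactly when $X$ has no asymptote in the sense of [15], that is, when every flat at distance zero from $X$ meets $X$.

**Lemma 1.** (a) $f$ is uniformly attaining if and only if the following holds for every unit $u\in\operatorname{rec}f$: the function $f^u$ is uniformly attaining, and for each bounded $\Omega\subset u^\perp$ there is $t$ with $f(y+tu)=f^u(y)$ on $\Omega$. The same equivalence holds for "attaining", with single points in place of bounded sets.

(b) If $f$ is uniformly attaining, so is $x\mapsto f(Ax+b)$.

*Proof.* (a) *Necessity.* Definition 1 with $Y=\mathbb Ru$ gives $t$. For a subspace $Y\subset u^\perp$, a minimizer of $f$ over $a+Y+\mathbb Ru$ projects to a minimizer of $f^u$ over $a+Y$.

*Sufficiency.* Fix $Y$ and $r$. If $Y\cap\operatorname{rec}f=\{0\}$, the set $\{x\in B_r+Y:f(x)\le\max_{B_r}f\}$ is compact and contains the required minimizers. Otherwise take a unit $u\in Y\cap\operatorname{rec}f$. Minimize $f^u$ over $P_{u^\perp}a+(Y\cap u^\perp)$, and add a large multiple of $u$. In the uniform case both choices are bounded over $a\in B_r$.

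(b) Minimize $f$ over $Aa+b+AY$, and pull the minimizer back by a fixed linear right inverse of $A:Y\to AY$. ∎

The next lemma is a special case of a known invariance criterion [20].

**Lemma 2.** A nonempty closed convex set $K$ is invariant under $\operatorname{prox}_{\lambda f}$ for all $\lambda>0$ if and only if $f\circ P_K\le f$. In that case

$$\langle\zeta,x-P_Kx\rangle\ge0\qquad\text{for all }x\text{ and }\zeta\in\partial f(x).\tag{3}$$

*Proof.* *Sufficiency.* Let $x\in K$ and $y=\operatorname{prox}_{\lambda f}(x)$. Replacing $y$ by $P_Ky$ increases neither $f(y)$ nor $\|y-x\|$, so $y=P_Ky$.

*Necessity.* Let $p=P_Kx$ and $y=\operatorname{prox}_{\lambda f}(p)\in K$. Since $\langle p-y,x-p\rangle\ge0$,
$$f(x)\ge f(y)+\lambda^{-1}\langle p-y,x-y\rangle\ge f(y).$$
As $\lambda\to0$, $y\to p$. Finally, (3) follows from the subgradient inequality. ∎

### C. Problem formulation

Agent $i$ holds a convex function $g_i:\mathbb R^m\to\mathbb R$ and a nonempty closed convex set $X_i$. The CFP asks for $x$ with

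$$g_i(x)\le0,\qquad x\in X_i,\qquad i=1,\dots,n.\tag{4}$$

We do not assume that (4) has a solution. The *violation function* of agent $i$ is $f_i=g_i^++\frac12d_{X_i}^2$. Every finite nonnegative convex function has this form. The continuous-time algorithm of [1] is

$$\dot x_i\in\sum_ja_{ij}(t)(x_j-x_i)-\tau\,\partial f_i(x_i),\qquad\tau>0.\tag{5}$$

Solutions are locally absolutely continuous and satisfy the dynamics almost everywhere. For piecewise constant weights, they exist for all $t\ge0$ and are unique [20]. Our objective is to determine the constraints for which (5) and its variants have bounded trajectories.

## III. Invariant sets for centralized algorithms

### A. Steps and traps

Fix $\rho\ge0$ and $\varepsilon\in(0,1]$. Fix also a set $\mathcal I$, possibly empty, of indices $i$ for which $f_i$ has a 1-Lipschitz gradient. The *steps* of $f_i$ are the maps

- $\operatorname{prox}_{\lambda f_i(\cdot+v)}$, with $\lambda>0$ and $v\in B_\rho$;
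- $I-\beta\nabla f_i$, with $0<\beta\le2-\varepsilon$, if $i\in\mathcal I$.

Every step $T$ of $f_i$ is nonexpansive [19], and $x-Tx$ is a positive multiple of a subgradient of $f_i$ at some point.

A *trap* of a family of functions is a nonempty compact convex set that is invariant under all of their steps. If $K$ is a trap, then $d_K(Tx)\le d_K(x)$ for every step $T$, so $K+B_r$ is also a trap. For a unit vector $u$, put

$$S(u)=\{i:u\in\operatorname{rec}f_i\}.$$

We identify an index set with the corresponding subfamily. If $i\in\mathcal I\cap S(u)$, then $f_i^u$ also has a 1-Lipschitz gradient, because $f_i^u$ and $\frac12\|\cdot\|^2-f_i^u$ are limits of convex functions. The steps of $f_i^u$ are defined in $u^\perp$, with the same $\rho,\varepsilon,\mathcal I$.

**Lemma 3.** Suppose $f_i$ has a minimizer $z_i$, and let $T$ be a step of $f_i$.

(a) There is $z$ with $\|z\|\le\|z_i\|+\rho$ such that, for all $x$,
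$$\|Tx-z\|^2\le\|x-z\|^2-\tfrac\varepsilon2\|x-Tx\|^2.$$

(b) For each $r$ there is $M_r$, independent of $T$, with the following property. If $f_i(Tx+v)\ge M_r$ for all $v\in B_\rho$, then $\|Tx-p\|\le\|x-p\|$ for all $p\in B_r$.

*Proof.* Let $y=Tx$. For a proximal step, the subgradient inequality gives
$$\|x-p\|^2-\|y-p\|^2\ge\|x-y\|^2+2\lambda\big(f_i(y+v)-f_i(p+v)\big).$$
This proves (b), and taking $p=z_i-v$ proves (a).

For a gradient step, let $\zeta=\nabla f_i(x)$. Then
$$\|x-p\|^2-\|y-p\|^2=2\beta\langle\zeta,x-p\rangle-\beta^2\|\zeta\|^2.$$
Cocoercivity gives $\langle\zeta,x-z_i\rangle\ge\|\zeta\|^2$, which proves (a) with $z=z_i$. For (b), write $p=(1-\frac\varepsilon2)z_i+\frac\varepsilon2p'$. The right side is then at least $\beta\varepsilon(f_i(x)-f_i(p'))$. Here $f_i(x)\ge f_i(y)$, and $p'$ ranges over a bounded set. ∎

**Lemma 4.** Let $u$ be a unit vector and $S\subset S(u)$.

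(a) Let $K$ be a trap of $S$, and let $F$ be the face of $K$ on which $\langle u,\cdot\rangle$ is maximal. Then $F+tu$ is a trap of $S$ for every $t\ge0$.

(b) Let $K'\subset u^\perp$ be a trap of $\{f_i^u\}_{i\in S}$. Suppose $f_i(y+tu)=f_i^u(y)$ for all $i\in S$ and all $y\in u^\perp$ with $d_{K'}(y)\le\rho$. Then $K'+(t+\rho)u$ is a trap of $S$.

*Proof.* (a) For $i\in S$, every subgradient $\zeta$ of $f_i$ satisfies $\langle\zeta,u\rangle\le0$. Hence no step decreases $\langle u,\cdot\rangle$. The set $F+tu$ is the face of the trap $K+B_t$ on which this functional is maximal, so it is invariant.

(b) Let $y\in K'$ and $s=t+\rho$. Given a step $T$ of $f_i$, let $T'$ be the step of $f_i^u$ with the same $\lambda$ or $\beta$, and with $v$ replaced by $P_{u^\perp}v$. Then $T'y\in K'$, and (2) gives $T(y+su)=T'y+su$. ∎

### B. A local-to-global principle

We first build a Lyapunov function for a subfamily that is close to $\|x\|^2$, but is lowered in chosen recession directions.

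**Lemma 5.** Let $K\subset B_b$ be a trap of a subfamily $S$. Let $w_1,\dots,w_N$, with $N\ge0$, be unit vectors in $\bigcap_{i\in S}\operatorname{rec}f_i$, and let $\sigma,M>0$. There is $C$ such that, for every sufficiently large $R$, there is a convex $C^1$ function $W$ with these properties:

(i) $W(Tx)\le W(x)$ for all $x$ and every step $T$ of the subfamily $S$.

(ii) $\|\nabla W(x)-2x\|\le2C$ and $W(x)\le(\|x\|+b)^2$ for all $x$.

(iii) $W(x)\le(\|x\|+b)^2-MR$ if $\|x/R-w_j\|\le\sigma$ for some $j$.

(iv) $W(x)\ge\|x\|^2-2b\|x\|$ if $\|x/R-w_j\|\ge4\sigma$ for all $j$.

*Proof.* Let $F_j$ be the face of $K$ on which $\langle w_j,\cdot\rangle$ takes its maximum $h_j$. Choose a smooth nondecreasing function $\varphi$ that equals $-(N+1)M$ on $(-\infty,4\sigma^2]$ and $0$ on $[9\sigma^2,\infty)$. Set

$$W_j=d_{F_j}^2+R\,\varphi\big(d_{F_j+Rw_j}^2/R^2\big),\qquad W=\frac1{N+1}\Big(d_K^2+\sum_{j=1}^NW_j\Big).$$

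All the sets appearing here are traps of $S$, by Lemma 4(a). This gives (i).

The gradient of the second term of $W_j$ has norm at most $6\sigma\max\varphi'$. Together with $\nabla d_\Omega^2=2(I-P_\Omega)$ and $\varphi\le0$, this gives (ii), with $C$ independent of $R$.

For $R\ge b/\sigma$, the numbers $d_{F_j+Rw_j}(x)/R$ and $\|x/R-w_j\|$ differ by at most $\sigma$. This gives (iii) and (iv).

It remains to prove convexity. Let $a(x)=d_{F_j+\mathbb Rw_j}(x)$ and $s(x)=\langle w_j,x\rangle-h_j$. The face $F_j$ lies in a hyperplane orthogonal to $w_j$, so $d_{F_j+tw_j}^2=a^2+(s-t)^2$. Therefore $W_j=H(a,s)$, where
$$H(a,s)=a^2+s^2+R\,\psi(a/R,s/R),\qquad\psi(a,s)=\varphi\big(a^2+(s-1)^2\big).$$
The function $\psi$ is smooth and compactly supported. Thus the Hessian of $H$ is $2I+O(1/R)$ uniformly, and $H$ is convex for large $R$. Also, $H$ is nondecreasing in $a\ge0$, the function $a(x)$ is convex and nonnegative, and $s(x)$ is affine. Hence $W_j$ is convex. ∎

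**Theorem 1.** The family $f_1,\dots,f_n$ has a trap if and only if, for every unit vector $u$, the subfamily $S(u)$ has a trap.

*Proof.* Necessity is clear. For sufficiency, note first that each $f_i$ has a minimizer. Indeed, either $\operatorname{rec}f_i=\{0\}$, or $f_i$ has a trap and Lemma 2 applies. So Lemma 3 is available.

Let $K_0=\{0\}$, and let $K_{k+1}$ be the closed convex hull of $K_k$ and of its images under all steps. These sets are compact by Lemma 3(a). Put $R_k=\max_{x\in K_k}\|x\|$. If $(R_k)$ is bounded, the closure of $\bigcup_kK_k$ is a trap. We assume $R_k\to\infty$ and derive a contradiction.

*Step 1: choice of a direction.* Call a unit vector $w$ *leading* if, along some subsequence, there are $x_k\in K_k$ such that $x_k/R_k\to w$ and $R_k-\|x_k\|$ is bounded. Leading vectors exist by compactness. Choose one, $u$, for which $S=S(u)$ has the fewest elements. Let $\hat x_k$ be corresponding points, with $R_k-\|\hat x_k\|\le c_0$.

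Choose $\eta\in(0,\frac12)$ such that $u+B_{2\eta}$ misses $\operatorname{rec}f_i$ for every $i\notin S$. A leading vector $w\in u+B_{2\eta}$ has $S(w)\subset S$, and so $S(w)=S$ by minimality. Hence every leading vector in the shell
$$\Sigma=\{w:\eta\le\|w-u\|\le2\eta\}$$
belongs to the compact set $Z$ of unit vectors in $\Sigma\cap\bigcap_{i\in S}\operatorname{rec}f_i$. Put $\sigma=\eta/5$, and cover $Z$ by open balls of radius $\sigma$ with centers $w_1,\dots,w_N\in Z$.

By hypothesis, $S$ has a trap. Choose $b$ such that $B_b$ contains this trap and all points $z$ of Lemma 3(a). Put
$$\kappa=2c_0+2b+1,\qquad M=\kappa+2b+1.$$
For large $k$, write $R=R_k$, take $W$ from Lemma 5, and define
$$U_k=\{x\in K_k:W(x)>R^2-\kappa R\},\qquad D_k=\{x\in U_k:\|x/R-u\|<\eta\}.$$
Property (ii) gives

$$\|x\|>R-\kappa-b\qquad\text{for }x\in U_k.\tag{6}$$

Since $\|u-w_j\|\ge5\sigma$, property (iv) gives $\hat x_k\in D_k$ for all large $k$ in the subsequence. We will show that $D_k$ is empty for large $k$.

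*Step 2: for large $k$, $U_k$ misses $R\Sigma$.* Otherwise there are $x_k\in U_k$, along a subsequence, with $x_k/R_k\to w\in\Sigma$. By (6), $w$ is leading. Thus $w\in Z$, and $\|w-w_j\|<\sigma$ for some $j$. For large $k$, property (iii) gives
$$W(x_k)\le(R+b)^2-MR\le R^2-\kappa R,$$
which contradicts $x_k\in U_k$.

*Step 3: for large $k$, $K_k\setminus D_k$ is closed and convex.* It is closed because $D_k$ is relatively open. Suppose $x\in D_k$ lies on a segment in $K_k$. As $W$ is convex, $W\ge W(x)$ on one of the two parts into which $x$ divides the segment. That part lies in $U_k$, so by Step 2 it cannot enter $R\Sigma$. Its endpoint therefore lies in $D_k$.

*Step 4: for large $k$, if $x\in K_k$ and $y=Tx\in D_k$ for a step $T$, then $x\in D_k$.* By Lemma 3(a) and (6),
$$\tfrac\varepsilon2\|x-y\|^2\le(R+b)^2-(R-\kappa-2b)^2=O(R).$$
So $\|x/R-u\|<2\eta$ for large $k$, uniformly in $T$ and $x$. By Step 2, it suffices to show that $W(x)\ge W(y)$. If $T$ is a step of $f_i$ with $i\in S$, this is property (i).

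Let $i\notin S$. Integrating $\nabla W$ along $[y,x]$ and using (ii), we obtain $p\in B_C$ with
$$W(x)-W(y)=\|x-p\|^2-\|y-p\|^2.$$
The minimum of $f_i$ over $R(u+B_\eta)+B_\rho$ tends to infinity with $R$. If it did not, a sublevel set of $f_i$ would have a recession direction in $u+B_\eta$. For large $k$ this minimum exceeds $M_C$, and Lemma 3(b) gives $W(x)\ge W(y)$.

*Step 5: conclusion.* Fix a large $k$. We have $K_0\subset K_k\setminus D_k$. If $l<k$ and $K_l\subset K_k\setminus D_k$, then Step 4 puts all images of $K_l$ in $K_k\setminus D_k$. Step 3 then gives $K_{l+1}\subset K_k\setminus D_k$. By induction, $D_k$ is empty, which contradicts Step 1. ∎

**Theorem 2.** Every finite family of uniformly attaining functions has a trap, for any choice of $\rho,\varepsilon,\mathcal I$.

*Proof.* We use induction on the dimension, the case of dimension zero being trivial. Let $u$ be a unit vector. By Lemma 1, the functions $f_i^u$, $i\in S(u)$, are uniformly attaining. So they have a trap $K'\subset u^\perp$. Lemma 1 also supplies the number $t$ needed in Lemma 4(b). Hence $S(u)$ has a trap, and Theorem 1 applies. ∎

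## IV. Continuous-time distributed algorithms

Both necessity results below use an undirected star. Fix a subspace $Y$. The center, agent 0, holds $f$. Leaf $j$ holds $\frac12d_{c_j+Y}^2$ with $c_j\in Y^\perp$, so its constraint is a system of linear equations. Its edge has constant weight $a_j>0$. Put $\omega_j=a_j/(\tau+a_j)$, and define the finite convex function $h(y)=\inf_{y+Y}f$ on $Y^\perp$.

**Lemma 6.** Suppose that $\sum_j\omega_j(c_j-y)\in\partial h(y)$, and that $f$ has no minimizer over $y+Y$ in $B_k$. Then every solution of (5) on this star has $\|x_0(t)\|>k$ at arbitrarily large times.

*Proof.* System (5) is the subgradient flow of
$$E(x)=\tau f(x_0)+\sum_j\Big(\frac\tau2d_{c_j+Y}^2(x_j)+\frac{a_j}2\|x_j-x_0\|^2\Big).$$
Minimizing $E/\tau$ over the leaf states gives $f(x_0)+\frac12\sum_j\omega_j\|P_{Y^\perp}x_0-c_j\|^2$. Its infimum over $y'+Y$ is $h(y')+\frac12\sum_j\omega_j\|y'-c_j\|^2$, which has the unique minimizer $y'=y$. So at any minimizer of $E$, the point $x_0$ minimizes $f$ over $y+Y$.

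Suppose $x_0(t)\in B_k$ for all large $t$. Since $E$ decreases, the leaf states are bounded too. Any cluster point of the trajectory then minimizes $E$ and has $x_0\in B_k$, a contradiction. ∎

### A. Stability under the fixed communication graph

**Theorem 3.** (a) If all $f_i$ are attaining, then on every fixed strongly connected digraph each solution of (5) converges to an equilibrium.

(b) If $f$ is not attaining, then for each $\tau>0$ there is a system of linear equations with the following property. When two agents holding $f$ and this system are joined by an undirected unit edge, every solution of (5) is unbounded.

*Proof.* (a) We first show by induction on the dimension that an equilibrium exists.

Suppose the $f_i$ have a common unit recession direction $u$. The functions $f_i^u$ are attaining, so their system has an equilibrium $(y_i)$. By Lemma 1 and (2), $(y_i+tu)$ is an equilibrium of (5) for large $t$.

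Suppose there is no such direction. By (1), the operator $A(x)=(L\otimes I_m)x+\tau(\partial f_i(x_i))_i$ is maximal monotone for the inner product $\sum_i\mu_i\langle x_i,y_i\rangle$. For each $\delta>0$, Minty's theorem [19] gives $x^\delta$ with $0\in\delta x^\delta+A(x^\delta)$. Pairing with $x^\delta$ yields
$$\mathcal Q(x^\delta)+\tau\sum_i\mu_if_i(x_i^\delta)\le\tau\sum_i\mu_if_i(0).$$
A recession direction of the left side has the form $(u,\dots,u)$ with $u\in\bigcap_i\operatorname{rec}f_i$, so it is zero. Thus $x^\delta$ is bounded, and any cluster point as $\delta\to0$ is an equilibrium.

Now let $x^*$ be an equilibrium, with associated subgradients $\zeta_i^*\in\partial f_i(x_i^*)$. Put $\Delta_i(y)=f_i(y)-f_i(x_i^*)-\langle\zeta_i^*,y-x_i^*\rangle\ge0$. Along (5),
$$\frac d{dt}\,\frac12\sum_i\mu_i\|x_i-x_i^*\|^2\le-\mathcal Q(x-x^*)-\tau\sum_i\mu_i\Delta_i(x_i).$$
So $x(t)$ is bounded and has a cluster point $\bar x$ at which the right side vanishes. The vectors $\bar x_i-x_i^*$ are then all equal, and $\zeta_i^*\in\partial f_i(\bar x_i)$. Thus $\bar x$ is an equilibrium. The same inequality with $x^*=\bar x$ gives $x(t)\to\bar x$.

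(b) Choose $Y$ and $y\in Y^\perp$ such that $f$ has no minimizer over $y+Y$, and take $\gamma\in\partial h(y)$. Apply Lemma 6, for every $k$, with one leaf, $a_1=1$ and $c_1=y+(1+\tau)\gamma$. ∎

### B. Stability under the time-varying communication graph

We now allow delays, individual gains and errors in the local evaluations:

$$\dot x_i(t)\in\sum_ja_{ij}(t)\big(x_j(s_{ij}(t))-x_i(t)\big)-\tau_i(t)\,\partial f_i\big(x_i(t)+v_i(t)\big).\tag{7}$$

Here $0\le s_{ij}(t)\le t$, $\tau_i(t)\ge0$ and $\|v_i(t)\|\le\rho$. A lost packet corresponds to $a_{ij}(t)=0$. No connectivity, balance or bound on the delays is assumed.

A *network built from* $f_1,\dots,f_n$ is a system (7) with any finite number of agents, each holding one of these functions or the zero function.

**Proposition 1.** If $f_1,\dots,f_n$ have a trap $K$, then every solution of every network built from them satisfies

$$\max_i\|x_i(t)\|\le\max_i\|x_i(0)\|+C\qquad\text{for all }t\ge0,\tag{8}$$

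with $C=2\max_{x\in K}\|x\|$.

*Proof.* Let $r=\max_id_K(x_i(0))$. The trap $K^*=K+B_r$ contains the initial states. Put $e_i(t)=d_{K^*}(x_i(t))$.

Almost everywhere on $\{e_i>0\}$, the convexity of $d_{K^*}$ and (3), applied to $f_i(\cdot+v_i)$, give
$$\dot e_i(t)\le\sum_ja_{ij}(t)\big(e_j(s_{ij}(t))-e_i(t)\big).$$
Almost everywhere on $\{e_i=0\}$, we have $\dot e_i=0$. Hence $e(t)=\max_i\max_{s\le t}e_i(s)$ satisfies $e(t)\le\int_0^t\sum_{i,j}a_{ij}(s)e(s)\,ds$. Gronwall's inequality gives $e\equiv0$. So all states stay in $K^*$, which implies (8). ∎

The next theorem makes no attainment assumption.

**Theorem 4.** For any $f_1,\dots,f_n$ and $\rho=0$, the following are equivalent.

(a) There is $C$ such that (8) holds for every network built from $f_1,\dots,f_n$.

(b) The trajectories that start at the origin have a common bound over all such networks of the form (5) with a fixed acyclic graph and $\tau=1$.

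(c) There is a nonempty compact convex set $K$ with $f_i\circ P_K\le f_i$ for all $i$.

(d) For every unit vector $u$, there are a nonempty compact convex set $K'\subset u^\perp$ and a number $t$ such that, for all $i\in S(u)$,
$$f_i^u\circ P_{K'}\le f_i^u,\qquad\text{and}\qquad f_i(y+tu)=f_i^u(y)\ \text{ for }y\in K'.$$

*Proof.* Take $\mathcal I=\emptyset$. By Lemma 2, (c) says that a trap exists. Proposition 1 gives (c)⇒(a), and (a)⇒(b) is immediate.

(b)⇒(c). Let $\Omega$ be the set of all limits of agent states in the networks of (b). It is bounded. It contains $0$, the state of an isolated agent holding the zero function.

Given $y,y'\in\Omega$, place the two networks side by side. Add an agent that holds the zero function and listens to the two relevant agents with weights $s$ and $1-s$. Its state tends to $sy+(1-s)y'$, so $\Omega$ is convex.

Next, let an agent's state $y(t)$ tend to $y\in\Omega$. Add an agent that holds $f_i$ and listens to it with weight $1/\lambda$. With $p=\operatorname{prox}_{\lambda f_i}(y)$, the monotonicity of $\partial f_i$ shows that the new state $x$ satisfies
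$$\tfrac d{dt}\|x-p\|\le\lambda^{-1}\big(\|y(t)-y\|-\|x-p\|\big).$$
Hence $p\in\Omega$, and the closure of $\Omega$ is a trap.

(c)⇒(d). By Lemma 4(a), the face of $K$ in direction $u$ is a trap of $S(u)$. Write it as $K'+tu$ with $K'\subset u^\perp$. Lemma 2 gives $f_i(P_{K'}y+tu)\le f_i(y+su)$ for all $y\in u^\perp$ and all $s$. Letting $s\to\infty$,
$$f_i^u(P_{K'}y)\le f_i(P_{K'}y+tu)\le f_i^u(y),$$
which contains both assertions of (d).

(d)⇒(c). Apply Lemma 2, Lemma 4(b) and Theorem 1. ∎

We can now state the exact condition on an individual agent.

**Theorem 5.** (a) If $f_1,\dots,f_n$ are uniformly attaining, then (8) holds for every network built from them. The constant $C$ depends only on these functions and on $\rho$.

(b) Suppose $f$ is not uniformly attaining, and let $\tau>0$ and $\delta\in(0,1)$. There is an undirected star whose center holds $f$, and whose leaves, at most $m+1$ in number, hold linear equations, with the following property. For every initial state, some piecewise constant edge weights in $[1-\delta,1+\delta]$, with dwell time at least 1, make the solution of (5) unbounded.

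*Proof.* (a) Combine Theorem 2 and Proposition 1.

(b) There are a subspace $Y$ and a bounded sequence $y_k\in Y^\perp$ such that $f$ has no minimizer over $y_k+Y$ in $B_k$. Choose $\gamma_k\in\partial h(y_k)$. This sequence is bounded, because $h$ is finite and convex. Put
$$N=\dim Y^\perp+1,\qquad\omega=\frac N{1+\tau},\qquad p_k=y_k+\gamma_k/\omega.$$

Let $c_1,\dots,c_N$ be the vertices of a simplex in $Y^\perp$ with barycenter $0$. Dilating the simplex makes the barycentric coordinates $\lambda_j^k$ of $p_k$ arbitrarily close to $1/N$, uniformly in $k$. For a sufficiently large simplex, there are therefore weights $a_j^k\in[1-\delta,1+\delta]$ with $a_j^k/(\tau+a_j^k)=\omega\lambda_j^k$. They satisfy
$$\sum_j\omega\lambda_j^k(c_j-y_k)=\omega(p_k-y_k)=\gamma_k.$$
For $k=1,2,\dots$, hold the weights $a_j^k$ for at least one unit of time, and until $\|x_0\|>k$. By Lemma 6, each phase ends. ∎

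**Remark 1.** Linear equations are uniformly attaining (Theorem 8). So the uniformly attaining functions form the largest class that contains them and is stable under switching. The graphs in (b) are balanced and connected at all times, so restricting to the graphs considered in [1] would not enlarge the class.

With a decreasing gain, the bound lets the agents compute a point of least total violation. Let $\Phi$ be the transition matrix of $\dot y=-L(t)y$. We assume that, for some $c>0$ and $\gamma\in(0,1)$,

$$|\Phi_{ij}(t,s)-1/n|\le c\gamma^{t-s},\qquad t\ge s.\tag{9}$$

This holds for balanced graphs whose $\delta$-graph is strongly connected [1, Lemma 9].

**Corollary 1.** Let the $f_i$ be uniformly attaining, and let the graph be balanced and satisfy (9). In (5), use a gain $\tau(t)\ge0$ with $\int\tau=\infty$ and $\int\tau^2<\infty$. Then all agents converge to one minimizer of $F=\sum_if_i$. This point solves (4) whenever (4) has a solution.

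*Proof.* For a trap $K$ we have $F\circ P_K\le F$, so $F$ has a minimizer. By Theorem 5, the states stay in a ball. Let $G$ bound the subgradients of the $f_i$ on it.

Let $\bar x$ be the average state and $e=\max_i\|x_i-\bar x\|$. By (9), $e(t)\le c'\gamma^t+c'\int_0^t\gamma^{t-s}\tau(s)\,ds$ for some $c'$. Hence $e\to0$, $e\in L^2$, and $\int\tau e<\infty$. For every minimizer $z$,
$$\frac n2\frac d{dt}\|\bar x-z\|^2\le-\tau\big(F(\bar x)-F(z)\big)+2nG\tau e.$$
So $\|\bar x-z\|$ converges, and $\liminf F(\bar x(t))=\min F$. Taking for $z$ a minimizing cluster point of $\bar x$ gives $\bar x\to z$. ∎

For quadratic $f_i$, Theorem 5 removes the boundedness hypothesis from [7, Theorem 4].

Under limited bandwidth, different coordinates may be sent over different graphs. With superscript $l$ for the coordinate, the dynamics become

$$\dot x_i^l=\sum_ja_{ij}^l(t,x)(x_j^l-x_i^l)-\tau_i(t)\zeta_i^l,\qquad\zeta_i\in\partial f_i(x_i),\quad a_{ij}^l\ge0.\tag{10}$$

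On undirected graphs, the usual quantized couplings also have this form, with symmetric $a_{ij}^l$. These are $a_{ij}q(x_j^l-x_i^l)$ with $q$ odd and nondecreasing, and $a_{ij}(q(x_j^l)-q(x_i^l))$ with $q$ nondecreasing.

**Theorem 6.** Let the $f_i$ be uniformly attaining, and let the graph of each coordinate be balanced at all times. Then the stacked state of (10) satisfies $\|x(t)\|\le\|x(0)\|+C$, where $C$ depends only on $f_1,\dots,f_n$.

*Proof.* Let $\Gamma$ be the finite group of orthogonal maps of $\mathbb R^{nm}$ that permute the agents separately in each coordinate. By Lemma 1(b), the functions $x\mapsto f_i((\pi x)_i)$, for all $i$ and $\pi\in\Gamma$, are uniformly attaining. By Theorem 2 they have a trap, which we enlarge to contain $0$. The family is $\Gamma$-invariant, so the images of this trap under $\Gamma$ are traps. Their intersection $K$ is a $\Gamma$-invariant trap.

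Let $\chi$ be the coupling term of (10) at a state $x$. For small $s>0$, the point $x+s\chi$ is obtained by applying a doubly stochastic matrix in each coordinate. By Birkhoff's theorem, it lies in the convex hull of $\Gamma x$. Hence $d_K(x+s\chi)\le d_K(x)$, and convexity gives $\langle x-P_Kx,\chi\rangle\le0$. Together with (3), this shows that $d_K^2(x(t))$ is nonincreasing. ∎

Since $x-P_Kx$ is continuous, the same proof covers Filippov solutions of the quantized systems.

## V. Discrete-time distributed algorithms

Let $y_i(t)$ be any convex combination of the states $x_j(s)$ with $s\le t$. Consider

$$\begin{aligned}\xi_i(t)&=y_i(t)-\beta_i(t)\zeta_i(t),\qquad\zeta_i(t)\in\partial g_i^+(y_i(t)),\\x_i(t+1)&=\xi_i(t)-\alpha_i(t)\big(\xi_i(t)-P_{X_i}\xi_i(t)\big).\end{aligned}\tag{11}$$

The algorithm of [1, Section V] is the case of a fixed graph, no delays, and common square-summable step sizes.

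**Theorem 7.** (a) Let all $g_i^+$ and $d_{X_i}^2$ be uniformly attaining. Suppose that $0\le\alpha_i(t)\le2-\varepsilon$, $\beta_i(t)\ge0$ and $\beta_i(t)\|\zeta_i(t)\|\le\rho$. Then every sequence generated by (11) satisfies (8), with $C$ depending only on the constraints, $\rho$ and $\varepsilon$.

(b) If $d_X^2$ is not uniformly attaining, then (11) with $\alpha_i=1$ and $\beta_i=0$ has an unbounded trajectory on a star whose center holds $X$ and whose leaves hold flats.

*Proof.* (a) By Theorem 2, the $2n$ functions $g_i^+$ and $\frac12d_{X_i}^2$ have a trap $K$, where $\mathcal I$ indexes the latter functions. The second line of (11) is a gradient step of $\frac12d_{X_i}^2$, or the identity.

For the first line, put $v=\beta_i\zeta_i\in B_\rho$. Then $y_i=\xi_i+v$, so
$$y_i-\xi_i\in\beta_i\,\partial g_i^+(\xi_i+v).$$
Thus the explicit subgradient step is a proximal step of the translate $g_i^+(\cdot+v)$, or the identity. Neither line increases $d_K$, and $d_K$ is convex. By induction, $d_K(x_i(t))\le\max_jd_K(x_j(0))$.

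(b) Choose $Y$ and bounded $y_k\in Y^\perp$ such that $d_X$ has no minimizer over $y_k+Y$ in $B_k$. Let the leaves hold flats $c_j+Y$, where the convex hull of the $c_j\in Y^\perp$ contains every $y_k$. Write $y_k=\sum_j\lambda_j^kc_j$ as a convex combination. In phase $k$, use
$$x_j(t+1)=P_{c_j+Y}\,x_0(t),\qquad x_0(t+1)=P_X\Big(\sum_j\lambda_j^kx_j(t)\Big).$$
Since $\sum_j\lambda_j^kP_{c_j+Y}=P_{y_k+Y}$, every two rounds perform one alternating projection between $y_k+Y$ and $X$.

In finite dimension, bounded alternating projections converge to a pair of nearest points of the two sets [21]. Hence the average formed by the center cannot remain in $B_k$. Pass to phase $k+1$ once it has left that ball. ∎

**Remark 2.** When the agents copy each other's states, (11) produces arbitrary products of their steps. Part (a) therefore contains the perceptron cycling theorem [8] and the finite-dimensional results of [10]–[12]. Constant step sizes are allowed, and clipping the subgradient step removes the need for bounded subgradients.

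## VI. A special case: CFPs involving convex polynomial inequalities

**Theorem 8.** The following functions are uniformly attaining:

(a) $p^+$, where $p$ is a convex polynomial;

(b) $f(Ax+b)$, where $f$ has bounded sublevel sets;

(c) $H(f_1,\dots,f_k)$, where the $f_j$ are uniformly attaining, and $H:\mathbb R^k\to[0,\infty)$ is convex and nondecreasing in each variable;

(d) $d_X$, where $X$ is a nonempty sublevel set of a uniformly attaining function.

*Proof.* (a) We use Lemma 1(a) and induction on the dimension. Let $u\in\operatorname{rec}p^+$ be a unit vector. The convex polynomial $t\mapsto p(y+tu)$ is bounded above for $t\ge0$, so it is affine with nonpositive slope. This slope is the value of the recession function of $p$ at $u$, so it does not depend on $y$.

If the slope is negative, then $(p^+)^u=0$, and $p^+(y+tu)=0$ on any bounded set of $y$ once $t$ is large. If it is zero, then $p^+$ is constant along $u$, and $(p^+)^u=(p|_{u^\perp})^+$.

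(b) Since $\operatorname{rec}f=\{0\}$, this follows from the two parts of Lemma 1.

(c), (d) Fix $Y$ and $r$. By (b), $d_Y$ is uniformly attaining. Take a trap $K$ of $d_Y$ and the given functions, with $\rho=r$. By Lemma 2, $P_K$ maps $a+Y$ into itself for every $a\in B_r$. So any continuous $F$ with $F\circ P_K\le F$ attains its infimum over $a+Y$ in $K$.

The function in (c) has this property by monotonicity. In (d), $P_K(X)\subset X$, and therefore
$$d_X(P_Kx)\le\|P_Kx-P_KP_Xx\|\le d_X(x).\qquad∎$$

**Corollary 2.** Suppose each $g_i$ is a maximum of finitely many convex polynomials. Suppose each $X_i$ is a nonempty finite intersection of sets that are either compact and convex, or sublevel sets of convex polynomials. Then the attainment hypotheses of Theorems 3(a), 5(a), 6 and 7(a) and of Corollary 1 hold.

By Theorem 8(c), the results of Section IV also cover the gradient algorithm for linear inequalities in [1, Section VI]. There $f_i(x)=\frac12\|(A_ix-b_i)^+\|^2+\frac12d_{X_i}^2(x)$.

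## VII. Examples

**Example 1 (switching can destabilize).** Consider the closed convex set
$$X=\{(p,q,s)\in\mathbb R^3:\ p^4\le q\le1,\ \ p^2\le qs,\ \ s\ge0\},$$
and let $f=\frac12d_X^2$. The only unit recession direction is $u=(0,0,1)$. The projection of $X$ onto $u^\perp$ is the compact set $\Omega=\{p^4\le q\le1\}$. So $f^u=\frac12d_\Omega^2$, and this value is reached on every vertical line. By Lemma 1, $f$ is attaining.

On the vertical line through $(p,p^4,0)$, with $0<p\le1$, the minimizers of $f$ have $s\ge p^{-2}$. So $f$ is not uniformly attaining.

The proof of Theorem 5(b) now gives a star of four agents, whose three leaves hold vertical lines. By Theorem 3, this MAS converges for every constant choice of positive weights. Yet it is unbounded for some weights that vary within $[0.99,1.01]$.

**Example 2 (averaging can destabilize).** Write $x=(y,s)\in\mathbb R^2\times\mathbb R$, and put
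$$f_1=\tfrac12(y_1-1)^2+4y_2^2,\qquad f_2=4y_1^2+\tfrac12(y_2-1)^2,$$
$$\Omega=\{y\in[0,1]^2:y_1y_2\le\tfrac18\}.$$
The map $\operatorname{prox}_{\lambda f_1}$ fixes $s$ and sends $y$ to $\big(\frac{y_1+\lambda}{1+\lambda},\frac{y_2}{1+8\lambda}\big)$. It preserves the nonconvex set $\Omega$, because $(y_1+\lambda)y_2\le\frac18+\lambda$ on $\Omega$. By symmetry, so does $\operatorname{prox}_{\lambda f_2}$.

For $a>0$, consider the strictly convex quadratic
$$E_0=f_1(y^1)+f_2(y^2)+a^2f_1(y^3)+\tfrac a2\big(\|y^1-y^3\|^2+\|y^2-y^3\|^2\big).$$
As $a\to0$, its minimizer satisfies $y^1\to(1,0)$, $y^2\to(0,1)$ and $y^3\to(\frac12,\frac12)\notin\Omega$. Fix $a$ so that the third component $\hat y$ lies outside $\Omega$. Let $\ell$ be the affine function tangent to $f_1$ at $\hat y$, and set
$$f_3(y,s)=a^2\max\{f_1(y),\ \ell(y)+e^{-s}\}.$$

We have $f_3\ge a^2f_1$, with equality on $\Omega\times\{s\}$ for large $s$. This compact set is therefore invariant under all proximal maps of $f_1,f_2,f_3$. By nonexpansiveness, every centralized proximal iteration is bounded, for any order, step sizes and initial point.

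Now join agents 1 and 2 to agent 3 by undirected edges of weight $a$, and take $\tau=1$. Then (5) is the subgradient flow of a function $E\ge E_0$. Sending a common value of $s$ to infinity shows that $\inf E=\min E_0$. A minimizer of $E$ would need $y^3=\hat y$, but there $f_3>a^2f_1$. So $E$ has no minimizer, and every trajectory of the network is unbounded.

## VIII. Conclusions

We have characterized the stability of distributed subgradient and projection algorithms without assuming that the CFP has a solution. A compact convex trap replaces the feasible point in the Lyapunov analysis, and its existence is decided by the subfamilies that share a recession direction. Among classes of constraints that include linear equations, the exact condition is attainment on flats for fixed graphs, and uniform attainment for time-varying graphs. Convex polynomial inequalities satisfy both.

The proof of Theorem 1 is by contradiction and gives no explicit value for the constant in (8). Bounding this constant in terms of the degrees and coefficients of polynomial constraints remains open.
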